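# Extreme scenarios in robust (minmax regret) assembly line balancing: a classification of the convex symmetric objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact methods for the minmax regret assembly line worker assignment and balancing problem rest on one property of the cycle time: the cost difference between two solutions is largest when every task time lies at an end of its interval. In this work, we ask which other objectives have this property. We consider lines with at least three workers and all continuous, convex, symmetric, nondecreasing functions of the workloads, and we assume no differentiability. The property holds for exactly seven explicit families. The same families are those for which worst-case regret scenarios can always be taken extreme when deterministic assignment costs are allowed. Among monotone symmetric norms, even without assignment costs, the only cases are the nonnegative combinations of the total load and the sum of the $k$ largest loads. We also determine, with assignment costs allowed, when regret can be evaluated from a short list of scenarios drawn up without looking at the precedence graph or those costs.

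*Keywords:* Line balancing; Robust optimization; Minmax regret; Extreme scenarios

## 1. Introduction

In the assembly line worker assignment and balancing problem (ALWABP), tasks and workers are allocated to a sequence of stations. The allocation must respect precedence relations, and the duration of a task depends on who performs it (Miralles et al., 2007). The usual objective is the cycle time, which is the largest workload. When the distribution of effort among the workers also matters, it is natural to use another convex symmetric function of the workloads, such as a norm, a sum of convex penalties or a smoothed maximum.

Pereira (2018) studied the ALWABP with interval task times under the minmax regret criterion. The classical description of the worst-case scenario does not apply to the cycle time, and he replaced it with two results. First, the difference between any two solutions is maximized by an extreme scenario, that is, a vertex of the box of task times. Second, one scenario per worker suffices to evaluate the maximum regret of a solution. The first result gives a finite formulation and the second gives a cutting plane algorithm.

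Worst cases are thus extreme both for the sum and for the maximum of the loads. One might expect the same of the norms in between, but this already fails for the Euclidean norm. Suppose that two solutions have loads $(t+2,8,8)$ and $(t,4,4)$, with $t\in[1,3]$. Their norms differ by at most $\|(2,4,4)\|=6$, and equality holds only at $t=2$. The squared Euclidean norm, in contrast, does have the property. This work determines where the boundary lies.

### 1.1. Related work

The extreme worst-case scenario of a linear objective is a standard result, see Aissi et al. (2009, Proposition 7). Analogous results are known for bottleneck objectives (Averbakh, 2000) and for the makespan of a two-machine flow shop (Kouvelis et al., 2000). The results closest to ours are Lemmas 2 and 3 of Pereira (2018), and their counterpart for unrelated machines with setup times (Gao et al., 2020, Theorem 1). On the negative side, Wang et al. (2020) show that worst cases need not be extreme for the total tardiness.

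Each of these works treats a given objective. General symmetric norms are well studied in deterministic load balancing (Chakrabarty and Swamy, 2019). Minmax regret has also been considered for ordered median location, with uncertainty in the weights that define the objective (Puerto et al., 2009). We know of no earlier characterization of the objectives that admit extreme worst cases.

Our analysis leads to equations of the form $\partial_w^2\Phi=G(\partial_w\Phi)$. In statistics, such equations define the diagonal natural exponential families, which were classified by Bar-Lev et al. (1994). The functions considered there are cumulant functions, hence analytic, whereas the cycle time is not even differentiable. To gain regularity, we use a familiar device from the theory of functional equations, which turns differentiability almost everywhere into differentiability everywhere (Járai, 2005).

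### 1.2. Contributions of this work

All results concern continuous, convex, symmetric, nondecreasing objectives and at least three workers.

Theorem 1 lists the objectives for which the difference between two solutions is always maximized by an extreme scenario. For every other objective, once assignment costs are allowed, a formulation restricted to extreme scenarios has no bounded approximation ratio. Theorem 2 settles the case of norms without assignment costs.

Theorem 3 identifies the objectives to which the evaluation method of Pereira (2018) extends. For all others, again with assignment costs allowed, a list of candidate scenarios that ignores the precedence graph and those costs must be exponentially long in the number of tasks.

### 1.3. Paper outline

Section 2 defines the problem. Section 3 reduces the question to a condition on marginal costs and states the classification. Section 4 proves that the list is complete. Section 5 treats norms and regret evaluation, and Section 6 concludes.

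## 2. Problem description

We are given a set of tasks, an acyclic precedence graph, and a set $W=\{1,\dots,m\}$ of workers, with $m\ge3$. Each task can be performed by a given subset of the workers. A solution $\mathbf x$ assigns every task to a capable worker. It is feasible if the workers can be ordered along the line so that no task is performed at a later station than one of its successors.

A *scenario* $p$ gives a time $p_{jw}\in[p^-_{jw},p^+_{jw}]$, with $p^-_{jw}>0$, to each admissible pair of a task $j$ and a worker $w$. It is *extreme* if each time is an endpoint of its interval. The load vector $z(\mathbf x,p)$ has entries $z_w=\sum_jp_{jw}x_{jw}$.

An *objective* is a continuous, convex, symmetric, nondecreasing function $\Phi:[0,\infty)^m\to\mathbb R$. We also allow deterministic *assignment costs* $d_{jw}\ge0$, such as training costs. The cost of a solution is

$$C(\mathbf x,p)=\Phi(z(\mathbf x,p))+\sum_{j,w}d_{jw}x_{jw}. \tag{1}$$

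The regret of $\mathbf x$ under $p$ is $C(\mathbf x,p)-\min_{\mathbf x'}C(\mathbf x',p)$, and a scenario that maximizes it is a *worst-case scenario* of $\mathbf x$. We study two properties of $\Phi$.

**(E)** In every instance and for all feasible $\mathbf x,\mathbf x'$, some extreme scenario maximizes $\Phi(z(\mathbf x,p))-\Phi(z(\mathbf x',p))$.

**(R)** In every instance, with arbitrary assignment costs, every feasible solution has an extreme worst-case scenario.

For the cycle time, (E) is Lemma 2 of Pereira (2018).

Let $\Omega=(0,\infty)^m$, and let $e_1$ be the first unit vector. We write $L(z)=\sum_wz_w$ for the total load and $\mathrm{Top}_k(z)$ for the sum of the $k$ largest entries of $z$, with $\mathrm{Top}_0=0$. A *section* of $\Phi$ is a function of one positive variable obtained by fixing all other coordinates at positive values. Derivatives of convex functions are right derivatives unless stated otherwise.

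## 3. Extreme scenarios under a general objective

### 3.1. A condition on marginal costs

We first show that any two positive load vectors can be made the only alternatives of an instance.

**Lemma 1.** *Let $z,z'\in\Omega$ and $\lambda\ge0$. There is an instance with $5m-6$ tasks, at most one uncertain time, and exactly two feasible solutions. Their loads are $z+te_1$ and $z'+te_1$, where $t$ ranges over $[0,\lambda]$.*

**Proof.** Create the following tasks.

- For each $w$, an anchor task $j_w$ that only worker $w$ can perform.
- For $1<w<m$, two tasks that only workers $w-1$ and $w+1$ can perform. One precedes $j_w$ and the other follows it.
- For $w<m$, two tasks that only workers $w$ and $w+1$ can perform. One precedes both $j_w$ and $j_{w+1}$, and the other follows both.

The second group forces each worker $1<w<m$ to stand between $w-1$ and $w+1$. The order of the workers is therefore $1,\dots,m$ or its reverse. In each pair of tasks, the preceding task must go to the earlier of the two capable workers and the following task to the later one. This gives two feasible solutions, $\mathbf x$ and $\mathbf x'$ respectively.

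Every task other than an anchor changes worker between $\mathbf x$ and $\mathbf x'$, and every worker receives such a task in both solutions. Give $j_1$ the interval $[\delta,\delta+\lambda]$ and the other anchors the time $\delta$, where $\delta>0$ is smaller than all entries of $z$ and $z'$. The remaining times can then be chosen to produce the required loads. □

**Lemma 2.** *Properties (E) and (R) are both equivalent to the following condition.*

**(M)** *For all $z,z'\in\Omega$, the function $D(t)=\Phi(z+te_1)-\Phi(z'+te_1)$ is monotone on $t>-\min\{z_1,z_1'\}$.*

*If (M) fails, then on instances with assignment costs, the solution that minimizes the maximum regret over extreme scenarios can have a true maximum regret arbitrarily many times the optimum.*

**Proof.** Assume (M). By symmetry and continuity, it holds in every coordinate and on the closed orthant. A time $p_{jw}$ is used by both, one or neither of two given solutions. In each case their cost difference is monotone in $p_{jw}$. Moving the times to endpoints one at a time proves (E). Maximizing over the second solution shows that (E) implies (R).

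Suppose that some $D$ is not monotone. After exchanging $z$ and $z'$ if necessary, and shifting $t$, we find $\lambda>0$ such that $D(t)>D(0)=D(\lambda)$ on $(0,\lambda)$. Let $H=\max_{[0,\lambda]}D-D(0)$ and $0<\varepsilon<H/2$. In the instance of Lemma 1, choose assignment costs so that

$$C(\mathbf x,p)-C(\mathbf x',p)=D(t)-D(0)-\varepsilon .$$

Then $\mathbf x$ has regret $0$ in both extreme scenarios, but its maximum regret is $H-\varepsilon$. The maximum regret of $\mathbf x'$ is $\varepsilon$, and it is attained at the extreme scenarios. Hence (R) fails, and the ratio $(H-\varepsilon)/\varepsilon$ is unbounded. □

Condition (M) says that the marginal cost curves of two sections never cross, however they are shifted.

### 3.2. The classification

Let $e^{\theta z}=(e^{\theta z_1},\dots,e^{\theta z_m})$. A polynomial is *multi-affine* if it has degree at most one in each variable.

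**Theorem 1.** *Let $m\ge3$. An objective $\Phi$ has property (E), or equivalently (R), if and only if it has one of the following forms on $\Omega$.*

| | Form | Example |
|---|---|---|
| (a) | $\sum_w\varphi(z_w)$ | $\sum_wz_w^2$ |
| (b) | $\varphi(L(z))$ | $L(z)^3$ |
| (c) | $cL(z)+\max_{k\in\mathcal K}\{c_k+\theta\,\mathrm{Top}_k(z)\}$ | $\max_wz_w$ |
| (d) | $c\sum_wz_w^2+P(z)$ | $L(z)^2+\sum_wz_w^2$ |
| (e) | $cL(z)+P(e^{\theta z})$ | $\prod_w(1+e^{z_w})$ |
| (f) | $cL(z)+\gamma\log P(z)$ | $L(z)-\log\sum_{v<w}(1+z_v)(1+z_w)$ |
| (g) | $cL(z)+\gamma\log P(e^{\theta z})$ | $\log\sum_we^{z_w}$ |

*Here $\varphi$ is convex, $\emptyset\ne\mathcal K\subseteq\{0,\dots,m\}$, and $P$ is a symmetric multi-affine polynomial that is positive where its logarithm is taken. The constants are real, with $\gamma,\theta\neq0$, and with $\theta>0$ in (c).*

Note that the theorem classifies objectives, so parameter values for which the expression is not convex and nondecreasing are outside its scope.

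**Proof of sufficiency.** We verify (M). In (a) and (b), the derivatives of the sections are shifts of one nondecreasing function, so they do not cross. In (c), each derivative takes values in $\{c,c+\theta\}$ and is nondecreasing, and such functions do not cross either.

In (d), (e), (f) and (g), direct differentiation shows that the derivative $u$ of every section solves $u'=Q(u)$, where $Q(u)$ is, respectively,

$$2c,\qquad \theta(u-c),\qquad -\frac{(u-c)^2}{\gamma},\qquad \theta(u-c)-\frac{(u-c)^2}{\gamma}.$$

Two solutions of this autonomous equation either coincide or never meet. □

Necessity is proved in Section 4. The next observation will be used several times.

**Lemma 3.** *Let $\theta>0$. Suppose that, wherever $\Phi$ is differentiable in $\Omega$, all its partial derivatives lie in $\{c,c+\theta\}$. Then $\Phi$ has form (c) with these constants.*

**Proof.** On $\Omega$, the convex function $\Phi$ is the supremum of its tangent planes at points of differentiability. These planes have the form $cL(z)+\theta\sum_{w\in K}z_w+c_K$ with $K\subseteq W$, and there is at most one for each $K$. By symmetry, whether $K$ occurs and the value of $c_K$ depend only on $|K|$. □

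## 4. Completeness of the classification

Throughout this section, $\Phi$ satisfies (M). We show that its non-affine sections are translates of one curve. If that curve is simple, we obtain forms (c)–(g). Otherwise the translation must depend affinely on the remaining loads, which gives (a) or (b).

### 4.1. A common curve for all sections

For $\zeta\in\Omega'=(0,\infty)^{m-1}$, let $g_\zeta(t)=\Phi(t,\zeta)$. All sections have the same limiting slope $\bar u\in[0,\infty]$ as $t\to\infty$. This is because the recession function of a closed convex function does not depend on the base point (Rockafellar, 1970, Theorem 8.5). In particular, affine sections have slope $\bar u$.

Let $Y$ be the set of $\zeta$ for which $g_\zeta$ is not affine. If $Y=\emptyset$, then $\Phi$ is affine and has form (a), so we assume $Y\neq\emptyset$. For $\zeta\in Y$, define the nonempty open interval $J_\zeta=(g_\zeta'(0+),\bar u)$.

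**Lemma 4.** *The set $Y$ is open. There are functions $\alpha,\beta:Y\to\mathbb R$, with $\alpha$ symmetric, and a convex function $\varphi$ on $(\underline s,\infty)$, where $\underline s=\inf\alpha$, such that*

$$\Phi(t,\zeta)=\varphi(t+\alpha(\zeta))+\beta(\zeta)\qquad(t>0,\ \zeta\in Y). \tag{2}$$

*Call $s$ a* bend point *if $\varphi$ is not affine on any neighbourhood of $s$. Then:*

1. *Let $\zeta\in Y$ and let $J\subset J_\zeta$ be a compact interval. On a neighbourhood of $\zeta$, for every $u\in J$, the convex function $\psi_u=\inf_{t>0}\{\Phi(t,\cdot)-ut\}$ equals $u\alpha+\beta$ up to an additive constant. In particular, $\alpha$ and $\beta$ are locally differences of convex functions.*
2. *Suppose that $\zeta_n\in Y$, $\zeta_n\to\zeta\in\Omega'$, $\alpha(\zeta_n)\to s\in\mathbb R$, and some bend point exceeds $s$. Then $\zeta\in Y$ and $\alpha(\zeta)=s$.*

**Proof.** For $u\in J_\zeta$, let $\tau_\zeta(u)=\min\{t:g_\zeta'(t)\ge u\}$, which is positive and finite. Take $\zeta,\zeta'\in Y$ and $u\in J_\zeta\cap J_{\zeta'}$, and put $h=\tau_\zeta(u)-\tau_{\zeta'}(u)$.

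If $h'>h$, then $g_\zeta(t+h')-g_{\zeta'}(t)$ has positive derivative just to the left of $\tau_{\zeta'}(u)$. By (M), it is nondecreasing. If $h'<h$, it has negative derivative just to the left of $\tau_\zeta(u)-h'$, so it is nonincreasing. Letting $h'\to h$, we find that $g_\zeta(t+h)-g_{\zeta'}(t)$ is constant on its domain. It follows also that $h$ does not depend on $u$.

Fix $\zeta_0\in Y$ and set $\alpha(\zeta)=\tau_{\zeta_0}(u)-\tau_\zeta(u)$ for $u$ close to $\bar u$. This value depends only on $g_\zeta$, so $\alpha$ is symmetric. The functions $s\mapsto g'_\zeta(s-\alpha(\zeta))$ agree wherever two of them are defined. Together they define $\varphi'$, and (2) follows.

For the first item, some chord of $g_\zeta$ has slope below $\min J$, and this remains true for nearby $\zeta'$. Hence $\zeta'\in Y$ and $J\subset J_{\zeta'}$. The infimum defining $\psi_u(\zeta')$ is then attained at some $t>0$, and it equals $u\alpha(\zeta')+\beta(\zeta')+\min_s\{\varphi(s)-us\}$. It is convex in $\zeta'$ as a partial infimum of a convex function.

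For the second item, passing to the limit in (2) gives $g_\zeta=\varphi(\cdot+s)+\text{const}$, which is not affine. The continuity of $\alpha$ on $Y$ completes the proof. □

### 4.2. The case of a simple curve

We call $s\ge\underline s$ *tame* if one of the following holds:

- the interval $(s,\infty)$ contains at most one bend point;
- on $(s,\infty)$, the function $\varphi$ is $C^2$ and satisfies $\varphi''=Q(\varphi')>0$ for some polynomial $Q$ of degree at most two.

The value $s=\underline s=-\infty$ is allowed.

**Lemma 5.** *If $\underline s$ is tame, then $\Phi$ has one of the forms (c)–(g).*

**Proof.** If there is a single bend point, then $\varphi$ has two slopes, the larger of which is $\bar u$, and Lemma 3 applies.

Otherwise, let $Q(u)=q_2u^2+q_1u+q_0$. Every non-affine section $g$ satisfies $g''=Q(g')$. So does every affine section: if one exists, then $\bar u$ is a finite limit of $\varphi'$, and hence $Q(\bar u)=0$.

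Suppose that $q_2=0$. If $q_1=0$, then $\Phi-\frac{q_0}2\sum_wz_w^2$ is affine in each variable, which gives (d). If $q_1\ne0$, then $\Phi+\frac{q_0}{q_1}L$ is affine in each $e^{q_1z_w}$, which gives (e).

Suppose that $q_2\neq0$. The function $\Psi=e^{-q_2\Phi}$ satisfies $\Psi''-q_1\Psi'+q_0q_2\Psi=0$ in each variable. Since $\Psi$ is positive on a half-line, the characteristic roots are real, say $\lambda$ and $\lambda+\theta$. Thus $e^{-\lambda L}\Psi$ is multi-affine in $z$ if $\theta=0$, and in $e^{\theta z}$ otherwise. This gives (f) or (g). In every case the polynomial is symmetric because $\Phi$ is. □

From now on, $\underline s$ is not tame. Let $\bar s$ be the infimum of the tame values, with $\bar s=\infty$ if there are none. Every value larger than a tame value is tame, and a finite $\bar s$ is itself tame. If all $s>\underline s$ were tame, then $\underline s$ would be tame as well. Hence $\bar s>\underline s$, and at least two bend points lie above each $s\in[\underline s,\bar s)$.

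A finite $\bar s$ is a bend point. Otherwise $\varphi$ would be affine near $\bar s$, so $\bar s$ would be tame by the first alternative, and so would slightly smaller values.

### 4.3. Varying two loads

Fix $z_3,\dots,z_m>0$ and write $F(x,y)=\Phi(x,y,z_3,\dots,z_m)$. We suppress the fixed coordinates in $\alpha$, $\beta$ and $J_\zeta$, and let $Y_0$ be the corresponding slice of $Y$. By symmetry,

$$F(x,y)=\varphi(x+\alpha(y))+\beta(y)\qquad(y\in Y_0), \tag{3}$$

$$F(x,y)=\varphi(y+\alpha(x))+\beta(x)\qquad(x\in Y_0). \tag{4}$$

For $x\notin Y_0$, the function $F(x,\cdot)$ is affine with slope $\bar u$.

Let $a$ and $b$ be the right derivatives of $\alpha$ and $\beta$. By Lemma 4 they are locally of bounded variation, so they are differentiable almost everywhere on $Y_0$. Define the affine maps $A_y(u)=a(y)u+b(y)$. For $y_0\in Y_0$ and a compact interval $J\subset J_{y_0}$, the convexity of $\psi_u$ gives:

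$$y\mapsto A_y(u)\ \text{ is nondecreasing near }y_0,\text{ for all }u\in J. \tag{5}$$

The following lemma is the main step.

**Lemma 6.** *Let $I$ be a component of $\{y\in Y_0:\alpha(y)<\bar s\}$ on which $\alpha$ is not constant. Then $\alpha$ and $\beta$ are affine on $I$.*

**Proof.** *Step 1: $a$ and $b$ are locally absolutely continuous on $I$.*

Take $y_0\in I$ and bend points $s_1,s_2$ with $\alpha(y_0)<s_1<s_2$. Let $X=(s_1-\alpha(y_0),\,s_2-\alpha(y_0))$. We claim that for some $x\in X$, the second difference

$$F(x,y_0+h)+F(x,y_0-h)-2F(x,y_0)$$

is $O(h^2)$.

This is clear if $X\not\subseteq Y_0$. If $X\subseteq Y_0$ and $\alpha$ is not constant on $X$, it follows from (4), because $\varphi$ is twice differentiable almost everywhere.

In the remaining case, $\alpha$ is constant on $X$, so by (4) the derivative $\partial_xF$ does not depend on $y$ for $x\in X$. Choose $y\in I$ with $\eta=\alpha(y)-\alpha(y_0)\ne0$. By (3), $\varphi'(s+\eta)=\varphi'(s)$ for all $s\in(s_1,s_2)$. Since $\varphi'$ is monotone, $\varphi$ is affine near $s_1$ or near $s_2$, which is impossible. The claim follows.

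For this $x$, let $u=\partial_xF(x,y_0)$. It lies in $J_{y_0}$, since $x+\alpha(y_0)$ is strictly between two bend points. We have $\psi_u(y)\le F(x,y)-ux$, with equality at $y_0$. Hence the second difference of $u\alpha+\beta$ at $y_0$ is $O(h^2)$. The second difference of $u'\alpha+\beta$ is affine in $u'$, and it is nonnegative for $u'$ in a fixed neighbourhood of $u$. Therefore the second differences of both $\alpha$ and $\beta$ at $y_0$ are $O(h^2)$.

This holds at every point of $I$. So, locally, the second derivative measure of each convex function $u\alpha+\beta$ has finite upper density everywhere. Such a measure is absolutely continuous, because a singular part has infinite density at almost all of its own points. Using two values of $u$ completes Step 1.

In particular, $\alpha$ and $\beta$ are $C^1$ on $I$. If $y\in I$ and $\varphi$ is differentiable at $x+\alpha(y)$, then

$$\partial_yF(x,y)=A_y\big(\varphi'(x+\alpha(y))\big). \tag{6}$$

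It now suffices to show that $(a,b)$ is locally constant wherever $a\neq0$, since $a$ is continuous and not identically zero on $I$. Suppose instead that $a(y_0)\ne0$ and that $(a,b)$ is not constant on any neighbourhood of $y_0$. We prove that $\alpha(y_0)$ is tame, which contradicts $\alpha(y_0)<\bar s$. In Steps 2–5, $y$ is close to $y_0$, so that $a(y)\neq0$.

*Step 2: $\varphi$ is differentiable on $(\alpha(y_0),\infty)$.*

Suppose that $\partial\varphi(s)$ is a nondegenerate interval for some $s>\alpha(y_0)$. For $x=s-\alpha(y)$, equation (3) shows that the subdifferential of $F(x,\cdot)$ at $y$ is $A_y(\partial\varphi(s))$. By (4), this is one of the countably many nondegenerate subdifferentials of $\varphi$. Its endpoints vary continuously with $y$, so they are constant. Hence $(a,b)$ is constant near $y_0$, a contradiction.

*Step 3: $\varphi$ is $C^2$ on the open interval $\Lambda=\{s>\alpha(y_0):\varphi'(s)\in J_{y_0}\}$.*

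Fix $s\in\Lambda$, and let $u=\varphi'(s)$ and $x(y)=s-\alpha(y)$. Take $J$ in (5) with $u$ in its interior. A nonnegative affine function on $J$ that vanishes at $u$ is identically zero. Hence $v(y)=A_y(u)$ is not constant near $y_0$.

By (6), $v(y)$ is a slope of a section, so $v\le\bar u$. Since $v$ is continuous, it is nonconstant on an interval where $v<\bar u$. On that interval $x(y)\in Y_0$, and (4) gives

$$v(y)=\varphi'(r(y)),\qquad r(y)=y+\alpha(x(y)).$$

The locally Lipschitz function $r$ is therefore nonconstant, and $r'(y)=1-a(x(y))a(y)$ almost everywhere. The map $y\mapsto x(y)$ is a $C^1$ diffeomorphism. So we can choose $y_1$ such that $a$ and $b$ are differentiable at $x_1=x(y_1)$ and $a(x_1)a(y_1)\neq1$.

For $(x,y)$ near $(x_1,y_1)$, equations (3) and (4) give $\partial_yF=A_y(\partial_xF)$ and $\partial_xF=A_x(\partial_yF)$. Solving these two linear equations,

$$\varphi'(x+\alpha(y))=\frac{a(x)b(y)+b(x)}{1-a(x)a(y)}. \tag{7}$$

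The right side is differentiable in $x$ at $x_1$, and this derivative is continuous in $y$. As $y$ varies near $y_1$, the point $x_1+\alpha(y)$ moves homeomorphically over a neighbourhood of $s$. Hence $\varphi$ is $C^2$ near $s$.

*Step 4: $\varphi''=Q(\varphi')$ on $\Lambda$, for a polynomial $Q$ of degree at most two.*

Whenever a section has slope $u$ and a second derivative at some point, denote that second derivative by $G(u)$. The value depends only on $u$. Indeed, every non-affine section is a translate of $\varphi$. If $\varphi$ has slope $u$ at two points, or has slope $\bar u$, then it is affine on an adjacent interval, so any second derivative there is zero.

By Step 3, $G$ is defined and continuous on $J_{y_0}$. Fix a compact interval $J\subset J_{y_0}$ and a point $u_0$ in its interior. Differentiating (6) in $y$ gives

$$G(A_y(u))=a(y)^2G(u)+a'(y)u+b'(y) \tag{8}$$

for all $u\in J$ and every $y$ near $y_0$ at which $a$ and $b$ are differentiable.

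Applied to one such $y$ close enough to $y_0$, identity (8) shows that $G$ is continuous near $A_{y_0}(u_0)$. For $u$ near $u_0$, it follows that $a'(y)u+b'(y)$ agrees almost everywhere near $y_0$ with a continuous function of $y$. By Step 1, $a$ and $b$ are then $C^1$ near $y_0$, and (8) holds on a whole neighbourhood of $(u_0,y_0)$.

Differentiate (8) twice in $u$, in the sense of distributions, and then once in $y$:

$$G''\circ A_y=G'',\qquad \big(a'(y)u+b'(y)\big)\,(G'''\circ A_y)=0.$$

Choose $y$ with $(a'(y),b'(y))\neq(0,0)$. By (5), the affine function $a'(y)u+b'(y)$ is nonnegative on $J$, so it is positive near $u_0$. Thus $G''\circ A_y$, and with it $G''$, is constant near $u_0$. Since $u_0$ can be any point of $J_{y_0}$, the function $G$ agrees on $J_{y_0}$ with a polynomial $Q$ of degree at most two.

*Step 5: $\Lambda=(\alpha(y_0),\infty)$.*

On $\Lambda$, the function $\varphi'$ is a nonconstant solution of $u'=Q(u)$. By uniqueness, it does not reach a zero of $Q$ in finite time, and so $\varphi''>0$ on $\Lambda$.

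Suppose that $\Lambda$ has an endpoint $s\in(\alpha(y_0),\infty)$, and let $u=\varphi'(s)$. Then $Q(u)>0$, while $\varphi$ is affine on the other side of $s$. Put $x=s-\alpha(y)$. By (6), the function $\partial_yF(x,\cdot)$ has the value $A_y(u)$ at $y$, and its two one-sided derivatives there differ by $a(y)^2Q(u)>0$.

By (4), $y+\alpha(x)$ is then a point at which $\varphi'$ has two different one-sided derivatives. A real function has only countably many such points. Hence the continuous functions $A_y(u)$ and $a(y)^2$ take countably many values, and so they are constant near $y_0$. Again $(a,b)$ is constant near $y_0$, a contradiction.

Steps 4 and 5 show that $\alpha(y_0)$ is tame, as required. □

**Lemma 7.** *On every component $I$ of $\{y\in Y_0:\alpha(y)<\bar s\}$, we have $\alpha(y)=\kappa y+\omega$ with $\kappa\in\{-1,0,1\}$. If $\kappa=1$, then $\beta$ is constant on $I$. If $\kappa=-1$, then $\underline s=-\infty$ and the measure $\varphi''$ is symmetric about $\omega$.*

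**Proof.** By Lemma 6, $\alpha(y)=\kappa y+\omega$ on $I$ for some $\kappa$ and $\omega$. The second item of Lemma 4 gives $I=\{y>0:\kappa y+\omega<\bar s\}$.

Let $\kappa\ne0$, so that $\beta$ has a constant slope $b$ on $I$. The interval $\{x+\kappa y+\omega:x,y\in I\}$ contains a bend point. Indeed, it is $\mathbb R$ if $\kappa<0$, it is $(\omega,\infty)$ if $\kappa>0$ and $\bar s=\infty$, and it contains $\bar s$ otherwise. Hence $u=\partial_xF$ takes at least two values at points of differentiability in $I\times I$.

At these points, $v=\partial_yF$ satisfies $v=\kappa u+b$ and $u=\kappa v+b$. It follows that $\kappa^2=1$ and $(\kappa+1)b=0$. If $\kappa=1$, then $b=0$. If $\kappa=-1$, the relation $u+v=b$ reads $\varphi'(\omega+t)+\varphi'(\omega-t)=b$ for almost every $t\in\mathbb R$, which gives the symmetry. □

### 4.4. Proof of necessity in Theorem 1

By Lemma 5, it remains to treat the case in which $\underline s$ is not tame. Let $V$ be a component of the nonempty open set $\{\zeta\in Y:\alpha(\zeta)<\bar s\}$, and write $\zeta=(z_2,\dots,z_m)$.

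By Lemma 7 and symmetry, $\alpha$ is affine along each axis-parallel segment in $V$, with slope in $\{-1,0,1\}$. These slopes are locally constant because $\alpha$ is continuous. Therefore

$$\alpha(\zeta)=\omega+\sum_{w\ge2}\kappa_wz_w\quad\text{on }V,\qquad \kappa_w\in\{-1,0,1\}.$$

By the second item of Lemma 4, $V$ is the whole convex set $\{\zeta\in\Omega':\omega+\sum_{w\geq 2}\kappa_wz_w<\bar s\}$. Note that if $V$ contains a point with all coordinates equal, then the symmetry of $\alpha$ forces all $\kappa_w$ to be equal.

Suppose that some $\kappa_w$ equals $-1$, say $\kappa_2=-1$. By Lemma 7, $\varphi''$ is symmetric about $\omega+\sum_{w\ge3}\kappa_wz_w$ for all $z_3,\dots,z_m>0$. There are two possibilities.

- Some $\kappa_w$ with $w\ge3$ is nonzero. The centres of symmetry then fill an interval, so $\varphi''$ is translation invariant. Thus $\varphi$ is a quadratic and $\underline s$ is tame, which was excluded.
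- All $\kappa_w$ with $w\ge3$ are zero. Then $V$ contains $(t,\dots,t)$ for large $t$, so $\kappa_2=\kappa_3$. This is a contradiction, and it is the only place in this section where $m\ge3$ is needed.

Hence every $\kappa_w$ is $0$ or $1$. Then $V$ contains $(t,\dots,t)$ for small $t$, so the $\kappa_w$ are all equal.

If they are all $0$, then $V=\Omega'$. By (2) and symmetry, $\Phi(z)-\sum_w\varphi(z_w+\omega)$ is constant in each variable, and $\Phi$ has form (a).

If they are all $1$, then $\beta$ is constant on $V$ by Lemma 7. So $\Phi=\tilde\varphi\circ L$ on $(0,\infty)\times V$ for a convex function $\tilde\varphi$. Take any $z\in\Omega$, and let

$$z'=\big(L(z)-(m-1)\varepsilon,\ \varepsilon,\dots,\varepsilon\big)$$

with $\varepsilon>0$ small. The point $z$ is a convex combination of permutations of $z'$, so $\Phi(z)\le\Phi(z')$. On the hyperplane of total load $L(z)$, the convex function $\Phi$ is constant near $z'$, so $z'$ minimizes it there and $\Phi(z)\ge\Phi(z')$. Thus $\Phi(z)=\tilde\varphi(L(z))$, and $\Phi$ has form (b). □

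## 5. Consequences for regret evaluation

### 5.1. Norms

In Lemma 2, the assignment costs make a cost difference positive so that it counts as regret. For a norm, scaling has the same effect.

**Theorem 2.** *Let $m\ge3$, and let $\Phi$ be a positively homogeneous objective. Every feasible solution of every instance without assignment costs has an extreme worst-case scenario if and only if*

$$\Phi=cL+\theta\,\mathrm{Top}_k\qquad\text{for some }c,\theta\ge0\text{ and }1\le k\le m.$$

**Proof.** Sufficiency follows from Theorem 1. For necessity, we may assume that $\Phi\not\equiv0$, so that $\Phi>0$ on $\Omega$. We use the notation $g_\zeta$, $\bar u$ and $J_\zeta$ of Section 4.1, whose definitions do not require (M).

Suppose that $u=\partial_1\Phi(z)$ exists as a two-sided derivative at some $z\in\Omega$, and that $u\in J_\zeta$ for some non-affine section $g_\zeta$. There are $0<t_1<t_0<t_2$ such that $ut-g_\zeta(t)$ is larger at $t_0$ than at $t_1$ and at $t_2$. By homogeneity, as $\lambda\to\infty$,

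$$\Phi(\lambda z+te_1)-g_\zeta(t)=\lambda\Phi(z)+ut-g_\zeta(t)+o(1)$$

uniformly on $[t_1,t_2]$. For large $\lambda$, this difference is positive and is not maximized at an endpoint. Lemma 1 then gives a solution with no extreme worst-case scenario.

Hence no two-sided derivative of a section lies in any interval $J_\zeta=(g_\zeta'(0+),\bar u)$. Each non-affine section therefore has just the two slopes $g_\zeta'(0+)$ and $\bar u$, and the smaller slope is the same number $c\ge0$ for all of them. So $\Phi$ is linear or, by Lemma 3, has form (c). In the second case,

$$\Phi(z)=\lim_{\lambda\to\infty}\Phi(\lambda z)/\lambda=cL(z)+\theta\,\mathrm{Top}_{\max\mathcal K}(z).\qquad\square$$

In particular, extreme scenarios are insufficient for every $\ell_q$ norm with $1<q<\infty$. They are also insufficient for every ordered weighted average whose nonnegative, nonincreasing weights take three or more values.

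### 5.2. Short lists of scenarios

The evaluation method of Pereira (2018) writes down $m$ scenarios from the solution and the intervals alone, and solves one deterministic problem for each.

More generally, a *scenario rule* receives the tasks, the capabilities of the workers, the intervals and a solution $\mathbf x$, and returns a list of scenarios. The rule is *valid* for $\Phi$ if the list contains a worst-case scenario of $\mathbf x$ for all assignment costs and every precedence graph under which $\mathbf x$ is feasible.

For $K\subseteq W$, let $p^K$ be the scenario in which $p_{jw}=p^+_{jw}$ when $x_{jw}=1$ and $w\in K$, and $p_{jw}=p^-_{jw}$ otherwise.

**Theorem 3.** *Let $m\ge3$. If an objective has the form*

$$\Phi=\max_{k\in\mathcal K}\{c_k+\theta\,\mathrm{Top}_k\},\qquad\theta>0, \tag{9}$$

*then the $\sum_{k\in\mathcal K}\binom mk$ scenarios $p^K$ with $|K|\in\mathcal K$ form a valid rule. For any other objective and every $n\ge5m$, each valid rule returns at least $2^{n-5m}$ scenarios on some input with $n$ tasks.*

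**Proof.** Under (9), the maximum regret of $\mathbf x$ is the maximum, over $p$, $\mathbf x'$ and $K$ with $|K|\in\mathcal K$, of

$$\theta\sum_{w\in K}z_w(\mathbf x,p)-\Phi(z(\mathbf x',p))$$

plus terms that do not depend on $p$. All slopes of $\Phi$ lie in $[0,\theta]$. The expression is therefore nondecreasing in the times used by $\mathbf x$ on workers in $K$, and nonincreasing in all other times. So it is maximized by $p^K$.

Now suppose that $\Phi$ does not have form (9). By Lemma 3 with $c=0$, and by symmetry, there are points of differentiability $z,z'\in\Omega$ and a number $\rho$ such that

$$0<\partial_1\Phi(z)<\rho<\partial_1\Phi(z').$$

By upper semicontinuity of the subdifferential, the same inequalities hold for all one-sided slopes near $z$ and $z'$.

Start from the instance of Lemma 1 with $\lambda=0$. Add a second anchor $j_1'$ for worker 1, with time $\varepsilon$. Add also $N=n-5m+5$ tasks that only workers 1 and 2 can perform. Each has the interval $[\varepsilon,2\varepsilon]$ for worker 1 and the time $\varepsilon$ for worker 2.

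For a subset $S$ of these $N$ tasks, let the tasks in $S$ follow $j_1$ and precede $j_1'$, and let the others precede both $j_1$ and $j_2$. There are still exactly two feasible solutions. Solution $\mathbf x$ gives all $N$ tasks to worker 1, whatever $S$ is. Solution $\mathbf x'$ gives the tasks in $S$ to worker 1 and the others to worker 2.

Choose assignment costs that make $\mathbf x$ the costlier solution in every scenario, and take $\varepsilon$ small. The regret of $\mathbf x$ is then strictly decreasing in the uncertain times of the tasks in $S$, and strictly increasing in the other uncertain times. Each $S$ therefore gives a different, unique worst-case scenario. The input of the rule does not depend on $S$, so its list contains at least $2^N$ scenarios. □

The choices $\mathcal K=\{m\}$ and $\mathcal K=\{1\}$ recover the classical single scenario and the $m$ scenarios of Pereira (2018). Note that adding any positive multiple of the total load to the cycle time preserves extreme worst cases, but rules out a short list.

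## 6. Conclusions

This paper determines how far the scenario analysis of the minmax regret ALWABP extends beyond the cycle time. With at least three workers and assignment costs allowed, the continuous, convex, symmetric, nondecreasing objectives fall into three classes.

- For the objectives in (9), regret can be evaluated by solving a number of deterministic problems that does not depend on the number of tasks.
- For the other objectives in Theorem 1, a formulation over extreme scenarios is exact, but any valid scenario rule is exponential.
- For all remaining objectives, a formulation over extreme scenarios can be wrong by an arbitrarily large factor.

Two related questions are not settled here.

- With two workers there are further objectives that satisfy (M), such as $z_1+z_2+\sqrt{1+(z_1-z_2)^2}$. Theorem 1 does not cover this case.
- If assignment costs are excluded and only the maximum regret is of interest, some non-homogeneous objectives outside Theorem 1 also have extreme worst cases. The square of the cycle time is an example. Theorem 2 describes this weaker property for homogeneous objectives only.
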